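\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,microtype}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\expec}{\mathrm{E}}
\newcommand{\kb}{{\overline{k}}}
\newcommand{\tb}{\overline{\tau}}
\newcommand{\Ml}{\mathcal{M}_\ell}
\newcommand{\per}{\mathrm{per}}
\newcommand{\freq}{\mathrm{freq}}
\newcommand{\ins}[1]{\textsc{#1}}

\begin{document}
\title{The Sampling Behaviour of a Stochastic Event-Triggered Loop Can Be Programmed by Its Threshold}
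\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered control is meant to save communication, so it matters which traffic a loop can generate and whether that traffic can be forecast. We study both questions for stochastic linear periodic event-triggered control (PETC) with $\infty$-norm Lebesgue sampling, when the threshold is large compared with the noise. For every maximum intersampling time $\kb\geq2$ and every $\ell\geq1$, we construct one plant and one gain, stable under periodic sampling, with the following property. As the threshold runs over $[\epsilon,(1+\delta)\epsilon]$, with $\delta>0$ fixed and $\epsilon$ large, the stationary traffic approximates \emph{every} stationary process that takes the values $1$ and $\kb$ and has at most $\ell$ consecutive $1$s. Some such bound $\ell$ is necessary. Moreover, for one fixed loop and a threshold given in binary, it is PSPACE-complete to tell whether the average intersampling time is almost minimal or almost maximal. The loops are purpose-built and high-dimensional. They measure their own noise and read a program from the digits of the result.
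\end{abstract}

\section{Introduction}
In Event-Triggered Control (ETC), a sensor transmits when a condition on the state calls for it \cite{astrom,tabuada,heemels}. The designer fixes a plant and a gain, and then tunes a threshold until the traffic fits the network. Two questions underlie this practice: a) which traffic can such a loop generate, and how does it depend on the threshold? b) can the traffic, or at least its average rate, be forecast efficiently?

One line of research on these questions is analytic. It has produced formulas for deadbeat stochastic loops \cite{demirel} and asymptotic laws for the intersampling times of planar noise-free loops \cite{postoyan,rajan}. Noise-free linear loops with quadratic triggering conditions can also generate chaotic traffic \cite{chaos}. Chaos, however, is compatible with simple statistics, and one may hope that noise makes the statistics regular.

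A second line builds finite abstractions of the traffic \cite{kolarijani,saist}. Delimpaltadakis, Laurenti and Mazo \cite{source} brought it to stochastic linear periodic ETC (PETC) with Lebesgue sampling. They pose the problem of computing non-trivial bounds on metrics such as the expected average intersampling time, and address it with Interval Markov Chains (IMCs). Their method applies in any dimension, but it grids the state space. This leaves open whether its cost comes from the method or from the problem.

Here we show that, in the worst case, it comes from the problem. We work with the model of \cite{source} and construct a \emph{single} loop whose threshold acts as a program. Once the threshold is large, tuning it by one percent sweeps out approximately all stationary traffic that consists of the shortest and longest intersampling times and obeys a given bound on bursts (Theorem \ref{thm:universal}). For one such loop, approximating the average intersampling time is PSPACE-complete, with the threshold in binary as the only input (Theorem \ref{thm:pspace}). This happens although the loop is ergodic at every threshold.

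The closest earlier results lie outside ETC. Noise-free piecewise linear systems can simulate Turing machines \cite{moore,koiran,siegelmann,blondel}, and we borrow their encoding of stacks by real numbers. Noise can make invariant measures computable \cite{bgr}. Braverman, Rojas and Schneider \cite{brs} determine, up to a polynomial, the space needed for this when an interval map is perturbed by Gaussian noise. In their lower bound, the map is built from the instance and becomes steeper as the noise decreases. Here, the dynamics are fixed, the only nonlinearity is the trigger, and the instance is the noise level itself. Non-convergence as a temperature or noise parameter vanishes is known for infinite lattice systems \cite{chazottes}, and Marsan and Sablik \cite{marsan} realize large classes of zero-noise limit sets with cellular automata. Our loop is finite-dimensional. Finally, reading the digits of a probability from repeated trials goes back to \cite{deleeuw}.

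There are three obstacles. First, the sampled dynamics of a PETC loop cannot be chosen freely, because all modes come from the same two matrices. Second, the stationary law forgets the initial state, so the input cannot be placed there. Third, Gaussian noise eventually corrupts every computation, and a corrupted state could dominate the long run. We overcome these by executing instructions along a delay line, by letting the loop measure its own noise, and by adding two subsystems that force it to recover and restart.

In summary, the contributions are:
\begin{itemize}
\item One stochastic linear PETC loop approximates all two-valued stationary traffic with a given burst bound. For $\kb=2$, bounded bursts are the only general restriction on low-noise traffic.
\item For a fixed loop and a binary threshold, the average intersampling time is PSPACE-complete to approximate, both in the long run and over a finite horizon given in binary.
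\end{itemize}

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the $\infty$-norm. We identify $\cplx^n$ with $\real^{2n}$, so that $\|z\|$ is the largest absolute value of a real or imaginary part of an entry of $z$. A matrix is \emph{Schur} if its eigenvalues lie in the open unit disc. We set $S_k(X)=1+X+\dots+X^{k-1}$. A real number is \emph{polynomial-time computable} if it can be approximated within $2^{-n}$ in time polynomial in $n$. The letter $C$ denotes positive constants, which may change from line to line and do not depend on the threshold $\epsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to\infty$.

\subsection{Laws over Sequences}\label{sec:laws}
Fix $\kb\geq2$. We call $1,\dots,\kb$ \emph{symbols}, and those other than $1$ and $\kb$ \emph{intermediate}. For a stationary law $\nu$ on symbol sequences and a finite word $\alpha$, let $\nu[\alpha]$ be the probability that the sequence starts with $\alpha$. Stationary laws form a compact space under the metric
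\[
\mathrm{d}(\nu,\nu')=\sum_{n\geq1}2^{-n}\max_{|\alpha|=n}\big|\nu[\alpha]-\nu'[\alpha]\big|.
\]
A \emph{burst} is a run of $1$s. We denote by $\Ml$ the set of stationary laws that give probability zero to every intermediate symbol and to the word $1^{\ell+1}$.

A nonempty string $w=j_1\dots j_n$ over $\{0,\dots,\ell\}$ \emph{spells} the word $1^{j_1}\kb\cdots1^{j_n}\kb$. Repeating this word, with a uniformly random phase, gives a law $\per(w)\in\Ml$. These laws are dense in $\Ml$. Indeed, given $\nu\in\Ml$, approximate its distribution on words of length $n$ by a rational one with the same support. Concatenate these words with the corresponding multiplicities, each followed by $\kb$. Apart from the rounding error, the frequency of $\alpha$ is then within $C|\alpha|/n$ of $\nu[\alpha]$.

\subsection{Stack Machines}
A \emph{stack machine} has finitely many states and stacks. Depending on its state and on the top digits of its stacks, it changes state and pushes or pops at most one digit per stack. An empty stack shows the digit $0$ and is never popped. Two stacks simulate a Turing tape, with constant-factor overhead in time and space. We fix a universal Turing machine $U$, with binary programs and polynomial overhead, that leaves its output on its work tape.

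\section{The Long-Run Traffic of Stochastic PETC: Framework and Problem Statement}
\subsection{Linear Stochastic PETC Loops}
As in \cite{source}, the checking period is $1$, and
\begin{gather*}
d\zeta(t)=A\zeta(t)dt+BK\zeta(t_i)dt+B_wdW(t),\qquad t\in[t_i,t_{i+1}),\\
t_{i+1}-t_i=\min\Big(\{\kb\}\cup\{k\in\mathbb{N}:\|\zeta(t_i+k)-\zeta(t_i)\|>\epsilon\}\Big),
\end{gather*}
where $W$ is a standard Wiener process and $t_0=0$. We call $(A,B,K,B_w,\kb)$ a \emph{loop}; the threshold $\epsilon>0$ is not part of it. Write $x_i=\zeta(t_i)$ and $s_i=t_i-t_{i-1}$, and set
\[
E=e^A,\qquad\Gamma=\int_0^1e^{At}dt,\qquad M=E+\Gamma BK,\qquad D=M-I.
\]
\begin{assumption}\label{assum}
The pair $(A,B_w)$ is controllable, and $M$ is Schur.
\end{assumption}
The second condition says that the gain stabilizes the plant when every check is followed by a transmission. It makes $D$ invertible, so we can use the state $u=\sigma Dx$, where $\sigma=1/\epsilon$. One \emph{step}, from a sampling time to the next, is then
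\begin{equation}\label{eq:step}
e_k=S_k(E)u+\sigma\chi_k,\qquad s=\min\big(\{\kb\}\cup\{k\geq1:\|e_k\|>1\}\big),\qquad u^+=u+De_s.
\end{equation}
Here $e_k$ is the measurement error at the $k$-th check, divided by $\epsilon$. The noise terms satisfy $\chi_0=0$ and $\chi_k=E\chi_{k-1}+\xi_k$, where $\xi_1,\dots,\xi_\kb$ are independent copies of a centred non-degenerate Gaussian vector. The \emph{noise} $\xi=(\xi_1,\dots,\xi_\kb)$ is drawn afresh at each step. By \eqref{eq:step}, raising the threshold is the same as lowering the noise.

\subsection{Stationary Sampling Behaviour}
\begin{proposition}\label{prop:ergodic}
Let Assumption \ref{assum} hold and $\kb\geq2$. For every $\epsilon>0$, the chain \eqref{eq:step} is positive Harris recurrent, with a unique invariant law $\mu_\epsilon$. Let $\nu_\epsilon$ be the stationary law of $(s_i)_{i\geq1}$. There is an $\ell\geq1$ such that $\nu_\epsilon[1^{\ell+1}]\to0$ as $\epsilon\to\infty$.
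\end{proposition}
\begin{proof}
See Appendix \ref{app:ergodic}.
\end{proof}
We call $\nu_\epsilon$ the \emph{traffic law}, and its limit points as $\epsilon\to\infty$ the \emph{low-noise laws} of the loop. We consider two metrics:
\[
\tb(\epsilon)=\sum_{k=1}^{\kb}k\,\nu_\epsilon[k],\qquad
\tb_N(\epsilon)=\expec\Big[\frac1N\sum_{i=1}^Ns_i\,\Big|\,x_0=0\Big].
\]
The first is the almost sure long-run average intersampling time, from any initial state. The second is the finite-horizon metric bounded in the numerical study of \cite{source}. Both trivially lie in $[1,\kb]$.

\subsection{Problem Statement}
\begin{problem}
Under Assumption \ref{assum}, determine how large the set of low-noise laws of one loop can be, and how hard it can be to compute non-trivial bounds on $\tb(\epsilon)$ and $\tb_N(\epsilon)$.
\end{problem}

\section{Universality and Complexity of PETC's Sampling Behaviour}
\subsection{Traffic Generated by a Single Loop}
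\begin{theorem}\label{thm:universal}
For all $\kb\geq2$ and $\ell\geq1$, there is a loop that satisfies Assumption \ref{assum}, has $B=B_w=I$ and polynomial-time computable entries, and has the following property. For every $\delta>0$, the Hausdorff distance between
\[
\{\nu_\epsilon:\ \epsilon_0\leq\epsilon\leq(1+\delta)\epsilon_0\}\qquad\text{and}\qquad\Ml
\]
tends to $0$ as $\epsilon_0\to\infty$. In particular, its set of low-noise laws is exactly $\Ml$.
\end{theorem}
\begin{proof}[Proof Sketch]
The loop restarts about every $\epsilon^{2/3}$ steps. Within $\epsilon^{1/2}$ steps of a restart, it estimates a probability that depends on $\epsilon$ and runs some digits of the estimate as a program. It then emits the program's output periodically until the next restart. The loop is constructed in Section \ref{sec:construction}, and the full proof is in Appendix \ref{app:universal}.
\end{proof}

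For $\kb=2$, Proposition \ref{prop:ergodic} is a converse. A set of laws is contained in the set of low-noise laws of some loop satisfying Assumption \ref{assum} if and only if it is contained in some $\Ml$.

Theorem \ref{thm:universal} also shows that a larger threshold need not save bandwidth, even approximately.
\begin{corollary}
For every $L>1$ there is a loop satisfying Assumption \ref{assum} such that, for every $\delta>0$ and all large enough $\epsilon_0$, some thresholds $\epsilon_0\leq\epsilon<\epsilon'\leq(1+\delta)\epsilon_0$ give $\tb(\epsilon')<\tb(\epsilon)/L$.
\end{corollary}
\begin{proof}
The laws $\per(0)$ and $\per(\ell)$ have means $\kb$ and $1+\frac{\kb-1}{\ell+1}$. Take $\kb>L$ and $\ell$ large, and apply Theorem \ref{thm:universal} to two consecutive intervals of ratio $\sqrt{1+\delta}$.
\end{proof}

\subsection{Complexity of Bounding the Average Intersampling Time}
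\begin{theorem}\label{thm:pspace}
Let $\kb\geq2$, $\delta\in(0,\frac12)$ and $\ell+1>(\kb-1)/\delta$, and fix the loop constructed for Theorem \ref{thm:universal}. The following promise problem is PSPACE-complete: given a positive integer $\epsilon$ in binary, decide whether
\[
\tb(\epsilon)\leq1+\delta\qquad\text{or}\qquad\tb(\epsilon)\geq\kb-\delta.
\]
The same holds for $\tb_N(\epsilon)$ with $N=\epsilon$. Both metrics can be approximated to any fixed accuracy in polynomial space.
\end{theorem}
\begin{proof}
See Appendix \ref{app:pspace}.
\end{proof}
Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no method can always enclose these metrics in an interval shorter than $\kb-1-2\delta$, in time polynomial in the number of digits of $\epsilon$ and $N$. This applies to IMCs and to any alternative. The trivial interval has length $\kb-1$.

\begin{remark}\label{rem:scope}
These are worst-case results for large thresholds and a loop of large, fixed dimension. They make no claim about generic loops, and do not exclude algorithms that are polynomial in $\epsilon$ itself. Stability is meant as in Assumption \ref{assum}; we do not claim that $A+BK$ is Hurwitz. For $\kb\geq3$, we do not realize traffic with intermediate symbols.
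\end{remark}

\section{Constructing the Loop}\label{sec:construction}
It suffices to specify complex matrices $E$ and $D$, with $E$ invertible and $I+D$ Schur. Indeed, let $A$ be the primary logarithm of $E$ whose eigenvalues have imaginary parts in $(-\pi,\pi]$. Then $\Gamma$ is invertible. We set $B=B_w=I$ and $K=\Gamma^{-1}(I+D-E)$, and view everything as real. Our $E$ and $D$ have algebraic entries, so $A$, $K$ and the covariance of $\xi$ are polynomial-time computable.

The noise is circularly symmetric: every nonzero $\cplx$-linear functional of it has independent real and imaginary parts, with equal positive variances. Moreover, diagonal blocks of $(E,D)$ are driven by independent noises, and they interact only through the common symbol $s$. Our loop has three such blocks, called \emph{modules}: a \emph{processor}, a \emph{watchdog} and a \emph{fuse}.

\subsection{Modules with Two Prescribed Modes}
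We first prescribe the dynamics under the symbols $1$ and $\kb$, while making the intermediate checks weaker than the first one. Take $\lambda\in\cplx$ and $D_0,H\in\cplx^{n\times n}$ such that
\begin{equation}\label{eq:admissible}
I+D_0\text{ is Schur},\qquad H\text{ has no eigenvalue in }(-\infty,0]\cup\{1\}.
\end{equation}
The principal roots $H^{\pm1/2}$ have their spectra in the open right half-plane. Hence, we can fix a rational $\kappa>0$ such that both $I-\kappa H^{\pm1/2}$ are Schur.

The states of the module are the polynomials $u(X)$ of degree at most $\kb-2$ with coefficients in $\cplx^n$. Matrices act coefficientwise. The coordinates of $u$, which define $\|u\|$, are its coefficients in the basis $1,2S_2,\dots,2S_{\kb-1}$. We call the constant polynomial $u^\circ=u(\lambda)$ the \emph{core}, and $u'=u-u^\circ$ the \emph{spare part}. Define
\[
Eu=Xu\ \bmod\ (S_\kb(X)I-H),\qquad Du=D_0u^\circ-\kappa H^{-1/2}u'.
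\]
\begin{lemma}\label{lem:module}
$E$ is invertible and $I+D$ is Schur. In \eqref{eq:step}:
\begin{enumerate}
\item for $s=1$ and $s=\kb$, the core is multiplied by $I+D_0$ and $I+D_0H$ respectively, and $\sigma D_0\chi_s^\circ$ is added;
\item for $s=1$ and $s=\kb$, the spare part is multiplied by $I-\kappa H^{-1/2}$ and $I-\kappa H^{1/2}$ respectively, and $O(\sigma\|\xi\|)$ is added;
\item $\|S_k(E)u^\circ\|=\frac12\|u^\circ\|$ for intermediate $k$;
\item if $n=1$ and $H=S_\kb(\lambda)$, then for every $s$ the core is multiplied by $1+D_0S_s(\lambda)$, and $\sigma D_0\chi_s^\circ$ is added.
\end{enumerate}
\end{lemma}
\begin{proof}
By construction $S_\kb(E)=H$. Thus $ES_{\kb-1}(E)=H-I$, so $E$ is invertible. Both $H$ and $D$ respect the splitting $u=u^\circ+u'$, which gives items 1 and 2 and the Schur property. For intermediate $k$, no reduction occurs and $S_k(E)u^\circ=(2S_k)(u^\circ/2)$. In the setting of item 4, $(Eu)^\circ=\lambda u^\circ$.
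\end{proof}

\subsection{Executing a List of Instructions}\label{sec:list}
Consider a vector $v$ of complex \emph{registers} and a list of \emph{instructions} $(T_j,F_j)$, $0\leq j<R$. These are rational square matrices, such that $I+F_0$ and all $T_j$ are invertible. We want to apply the \emph{action} $v\leftarrow F_jv$ of the first instruction whose \emph{guard} $\|T_jv\|\leq1$ holds.

To that end, append $T_R=2T_{R-1}$ and $F_R=gI$, with $g\in\cplx$ chosen below. On vectors $z=(z_0,\dots,z_R)$ of $R+1$ blocks, define $T=\mathrm{diag}(T_0,\dots,T_R)$ and
\[
Z_1z=(0,z_0,\dots,z_{R-1}),\qquad Z_\kb z=\Big(-\sum_{j=0}^RF_jz_j,\,0,\dots,0\Big).
\]
The \emph{module of the list} has $\lambda=0$ and
\[
D_0=T(Z_1-I)T^{-1},\qquad H=T(Z_1-I)^{-1}(Z_\kb-I)T^{-1}.
\]
\begin{lemma}
There is a $g\in\mathbb{Q}[\mathrm{i}]$ for which \eqref{eq:admissible} holds.
\end{lemma}
\begin{proof}
$I+D_0$ is nilpotent. If $g\neq0$, then $Z_\kb z=Z_1z$ forces $z_0=\dots=z_{R-1}=0$ and then $z_R=0$. So $1$ is not an eigenvalue of $H$. Next, $H$ has an eigenvalue in $(-\infty,0]$ exactly when $(1-t)Z_\kb+tZ_1$ has a nonzero fixed vector for some $t\in[0,1)$. Such a vector has $z_j=t^jz_0$, so that
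\[
\det\Big(I+(1-t)\sum_{j=0}^Rt^jF_j\Big)=0.
\]
This fails at $t=0$. For each $t\in(0,1)$, it holds for finitely many $g$. The excluded $g$ therefore form a semialgebraic subset of the plane of dimension at most one, which is nowhere dense.
\end{proof}
In the coordinates $z=T^{-1}u^\circ$, Lemma \ref{lem:module} gives the exact recursion
\begin{equation}\label{eq:core}
z^+=Z_sz+\sigma T^{-1}D_0\chi_s^\circ,\qquad s\in\{1,\kb\},
\end{equation}
whose noise term is a non-degenerate Gaussian vector. Each symbol $1$ moves the registers one block down a delay line, to the next guard. The symbol $\kb$ applies the action of the current block, flips the sign, and returns the registers to block $0$. A burst of length $R+1$ erases them.

\subsection{The Processor}\label{sec:processor}
The processor runs a stack machine with digits $\{0,\dots,\ell+1\}$, states $\{0,\dots,n_q\}$ and initial state $1$. The machine may call a \emph{probe}, which pushes a random number of $1$s on a designated stack. That number is the \emph{outcome} of the call. All calls use the same entry and exit states, and the return address is kept on a stack. Two stacks, $y$ and $r$, are reserved for the output. The \emph{code} of a binary string $b_1\dots b_n$ is $1b_1\dots1b_n0$.

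\paragraph{The program}
\begin{enumerate}
\item Call the probe once, with outcome $Y_0$.
\item For $n=1,2,\dots$, call the probe $2^{Y_0}$ times, and let $f_n$ be the fraction of outcomes larger than $n$. Stop at the first $n=n_*$ with $f_n\leq\frac34$.
\item Read the binary digits of $f_{n_*}$ after position $\lfloor n_*/10\rfloor$, padded with zeros, as the code of a string $\Pi$. Run $U$ on $\Pi$, allowing $n_*$ cells and $2^{n_*}$ steps. If it halts with a nonempty string over $\{0,\dots,\ell\}$, let $w$ be that string. Otherwise let $w=0$.
\item Fill $y$ with $\lceil n_*/|w|\rceil$ copies of $w$ followed by $\ell+1$, reading from the top. Push $\ell+1$ on $r$, and enter state $0$.
\end{enumerate}
If all outcomes are at most $2J$, for some $J\geq1$, then $n_*\leq2J$. The machine then needs stack height at most $C_1J$ and at most $2^{C_1J}$ operations, including those of the probe. The constant $C_1$ depends only on $U$ and $\ell$. Set
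\[
\beta=32(\ell+1),\qquad\gamma=\beta^{20\lceil C_1\rceil},\qquad\theta=\frac1{10(\gamma+n_q)}.
\]

\paragraph{The registers}
There is a \emph{unit} $c$, a control register $a$, a probe register $p$, and one register per stack. State $q$ is represented by $a=qc$. A stack with digits $d_1,d_2,\dots$, read from the top, is represented by $c\sum_kd_k\beta^{1-k}$. For a stack register $b$, pushing $d$ is $b\leftarrow dc+b/\beta$, and popping $d$ is $b\leftarrow\beta(b-dc)$.

Each guard matrix has one row per register. The condition ``state $q$'' is the row $4(a-qc)$, and ``$b$ shows $d$'' is the row $4(b-dc)$. Any register whose row is not specified gets $\theta$ times itself. Thus each $T_j$ is triangular and invertible.

\paragraph{The instructions}
In order, starting from index $0$, the list is:
\begin{itemize}
\item $\ins{play}_j$, $0\leq j\leq\ell$. Guard: state $0$, and $r$ shows $j$. Action: pop $j$ from $r$.
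\item $\ins{start}_k$, $0\leq k\leq\beta$. Guard rows: $4c$ and $2^{1-k}r$. Action: set $c$ and $a$ to $2^{2-k}r$, and all other registers to $0$.
\item \ins{reload}. Guard: state $0$, and $r$ shows $\ell+1$. Action: $r\leftarrow y$.
\item One instruction for each ordinary transition of the machine, guarded by its state and top digits.
\item Four instructions for the probe, which has its own states $q_1,q_2,q_3$. $\ins{idle}_1$ and $\ins{idle}_2$ are guarded by the state only, and go from $q_1$ to $q_2$ and from $q_2$ to $q_3$. \ins{grow} is guarded by state $q_3$ and the row $p$; it sets $p\leftarrow\gamma p$ and pushes a $1$. Lastly, \ins{exit} is guarded by state $q_3$ only, and goes to the exit state.
\end{itemize}
Every instruction except \ins{grow} sets $p\leftarrow0$. Every instruction except \ins{start} keeps $c$ and sets $a\leftarrow qc$, where $q$ is the next state. Unless specified, the state and the stacks are unchanged. The eigenvalues of $F_0$ are $0$, $1$ and $\beta$, so $I+F_0$ is invertible. The processor is the module of this list.

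\subsection{The Watchdog and the Fuse}\label{sec:fuse}
The watchdog is the module of the following list, with the same $R$ as the processor:
\[
T_j=2^jI,\qquad F_j=F:=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad0\leq j<R.
\]
It is a noise-driven double integrator. When it grows large, it forces a burst that erases both itself and the processor.

The fuse prevents intermediate symbols from persisting. It is a module with $n=1$ and $H=S_\kb(\lambda)$, so symbol $k$ multiplies its core by $m_k=1+D_0S_k(\lambda)$. At $(D_0,\lambda)=(-2,e^{2\pi\mathrm{i}/\kb})$, the numbers $m_1=-1,m_2,\dots,m_\kb=1$ are the vertices of a regular polygon. At an intermediate vertex, the side $[-1,1]$ subtends the angle $\pi/\kb<\pi/2$, so $|m_k|>1$.

The map $(D_0,\lambda)\mapsto(m_1,m_\kb)$ is locally invertible at this point, because the roots of $S_\kb$ are simple. Fix $\omega\in\mathbb{Q}[\mathrm{i}]$ close to $1$, with $|\omega|=1$ and $\omega\neq1$. For $\rho$ in a short interval $[\rho_0,1]$, we obtain $(D_0,\lambda)$, continuous in $\rho$, such that
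\begin{equation}\label{eq:fuse}
m_1=-\rho,\qquad m_\kb=\rho\omega,\qquad|m_k|\geq\Lambda>1\quad\text{for intermediate }k.
\end{equation}
Here $\Lambda$ does not depend on $\rho$. Moreover, $H=(1-\rho\omega)/(1+\rho)$ is small and has positive real part on the whole interval. So one $\kappa$ serves all $\rho$, and \eqref{eq:admissible} holds for $\rho<1$. A rational $\rho<1$ is fixed in the proof of Lemma \ref{lem:settle}. This completes the construction.

\section{Conclusion}
We have constructed stochastic linear PETC loops in which the threshold alone selects the traffic, approximately, among all two-valued stationary processes with a given burst bound. For a fixed loop of this kind, with the threshold in binary, approximating the average intersampling time is PSPACE-complete. Hence, linearity, stability under periodic sampling and non-degenerate noise are not enough to make traffic monotone in the threshold, convergent at low noise, or (unless $\mathrm{P}=\mathrm{PSPACE}$) efficiently predictable. Three questions remain: a) whether one loop can also realize all traffic with intermediate symbols, subject to a burst bound; b) in which dimension these phenomena first occur; and c) which structural assumptions exclude them.

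\section{Appendix}
\subsection{Proof of Proposition \ref{prop:ergodic}}\label{app:ergodic}
With $e_0=0$, we have $e_k=Ee_{k-1}+u+\sigma\xi_k$, and hence
\[
u+De_k=M(u+De_{k-1})+D(E-M)e_{k-1}+\sigma D\xi_k.
\]
Take a norm $|\cdot|_M$ in which $M$ contracts by a factor $\rho_M<1$. Since $\|e_{k-1}\|\leq1$ for $k\leq s$,
\begin{equation}\label{eq:drift}
|u^+|_M\leq\rho_M|u|_M+C+C\sigma\|\xi\|.
\end{equation}
The part of the transition kernel with $s=\kb$ has a density that is positive and continuous in $(u,u^+)$. So the chain is irreducible and aperiodic, and compact sets are small. Such a chain, with a geometric drift towards a compact set, is positive Harris recurrent, has a unique invariant law, and obeys the strong law from every initial state \cite[Chapters 11 and 17]{meyn}.

Iterating \eqref{eq:drift} shows that, under $\mu_\epsilon$, $\|u\|$ is stochastically dominated by $C_0+\sigma\Xi$. Here the constant $C_0$ and the finite random variable $\Xi$ do not depend on $\epsilon$. In particular,
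\begin{equation}\label{eq:tight}
\mu_\epsilon(\|u\|\leq C_0+1)\to1.
\end{equation}
Choose $\ell$ with $\|M^\ell\|(C_0+1)\leq\frac12$. If the first $\ell+1$ symbols are $1$, then $\|M^\ell u_0+\sigma\Xi'\|>1$, where $\Xi'$ is a fixed linear function of the first $\ell+1$ noises. By \eqref{eq:tight}, the stationary probability of this tends to $0$. \qed

\subsection{Technical Lemmas and Proof of Theorem \ref{thm:universal}}\label{app:universal}
Throughout, $\epsilon$ is large and $\eta=\sigma\log\epsilon$. All estimates are uniform over the states and programs under consideration, and numbers of steps are rounded to integers. A step is \emph{quiet} if $\|\xi\|\leq\log\epsilon$. With probability $1-O(\epsilon^{-10})$, any given $\epsilon^2$ consecutive steps are all quiet.

The first lemma removes intermediate symbols. The next two describe the computation that follows a restart, and the fourth controls the time between restarts.

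\paragraph{Settling}
Let $u'$ collect the three spare parts, and let $\varphi$ be the core of the fuse. By item 3 of Lemma \ref{lem:module}, there is a $\kappa_1>0$, independent of $\rho$, such that the following holds in each module separately. If its spare part has norm at most $\kappa_1$ and the step is quiet, then
\begin{equation}\label{eq:nointermediate}
\|e_1\|\leq1\quad\Longrightarrow\quad\|e_k\|\leq\tfrac12+C\kappa_1+O(\eta)<1\quad\text{for intermediate }k.
\end{equation}
Under the symbols $1$ and $\kb$, the pair $(u',\varphi)$ evolves by two commuting Schur matrices, plus noise. Such matrices contract a common norm. Call a state \emph{settled} if this norm of $(u',\varphi)$ is at most $C_2\eta$. For $C_2$ large enough, a quiet step from a settled state has symbol $1$ or $\kb$, and leads to a settled state.

\begin{lemma}\label{lem:settle}
For a suitable rational $\rho<1$, the following holds. If $\|u_0\|\leq\epsilon$, then the state at step $\log^3\epsilon$ is settled with probability $1-o(1)$.
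\end{lemma}
\begin{proof}
Consider first a run of quiet steps. Since $M$ is Schur, a symbol other than $1$ occurs within $O(\log\epsilon)$ steps. Such a symbol requires $\|u\|\leq1+\eta$, so the next state is bounded. The burst that follows applies powers of $M$, which are bounded uniformly in $\rho$, and adds $O(\eta)$. From then on, $\|u\|$ and $|\varphi|$ are therefore at most some $C_3$, which is independent of $\rho$.

The contraction of the spare parts under $1$ and $\kb$ is also uniform in $\rho$. In the contracted norm, take a ball that lies inside $\{\|u'\|\leq\kappa_1\}$. By \eqref{eq:nointermediate}, quiet steps keep $u'$ in this ball. There is an $n_0$, independent of $\rho$, such that $n_0$ consecutive symbols in $\{1,\kb\}$ bring $u'$ into the ball from any state with $\|u\|\leq C_3$. Call such a stretch a \emph{gap}. After a gap no intermediate symbol occurs, and the state is settled within $O(\log\epsilon)$ further steps. Now fix $\rho<1$ such that $\Lambda_1:=\rho\Lambda^{1/n_0}>1$.

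It remains to show that a gap occurs. Suppose that $t$ consecutive steps, with noises $\xi^{(1)},\dots,\xi^{(t)}$, contain no gap. By \eqref{eq:fuse}, the product of the first $i\leq t$ fuse multipliers has modulus at least $\Lambda_1^i/\Lambda$. Put $\Xi=C\sum_{i\leq t}\Lambda_1^{-i}\|\xi^{(i)}\|$. For suitable $C$, item 4 of Lemma \ref{lem:module} gives
\begin{equation}\label{eq:blow}
|\varphi_t|\geq\Lambda^{-1}\Lambda_1^t\,(|\varphi_0|-\sigma\Xi).
\end{equation}
Choose $C_4$, independent of $t$, such that $\pr(\Xi\leq C_4)\geq\frac12$.

One step from any state gives $|\varphi|\geq(C_4+1)\sigma$ with probability bounded below. To see this, reveal the fuse's noises $\xi_1^\circ,\dots,\xi_\kb^\circ$ one at a time. The $k$-th candidate $m_k\varphi+\sigma D_0\chi_k^\circ$ is too small only if $\xi_k^\circ$ falls in a disc of fixed radius, determined by the past. So all $\kb$ candidates are large enough with probability bounded below.

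Choose $t=O(\log\epsilon)$ with $\sigma\Lambda_1^t/\Lambda>C_3$, and split time into periods of $t+1$ steps. Conditionally on the past, each period has $|\varphi_0|-\sigma\Xi\geq\sigma$ with probability bounded below, where $\varphi_0$ is taken after its first step. In that event, \eqref{eq:blow} forces a gap in any quiet run. The number of available periods tends to infinity, which proves the lemma.
\end{proof}

\paragraph{Rounds and restarts}
A \emph{round of index $j$} is a stretch $1^j\kb$ that follows a symbol $\kb$. Consider quiet steps from a settled state. A module \emph{passes} if its $\|e_1\|\leq1$. The symbol is $\kb$ if all modules pass, and $1$ otherwise. The fuse always passes.

By \eqref{eq:core}, each of the other two modules begins a round with $z=(v,0,\dots,0)+O(\eta)$, where $v=z_0$. After $j\leq R$ symbols $1$, block $j$ equals $v+O(\eta)$ and the other blocks are $O(\eta)$. Thus $\|e_1\|=\|T_jv\|+O(\eta)$ at position $j$ of the round. This has three consequences.
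\begin{itemize}
\item A round of index $j<R$ replaces $v$ by $-F_jv+O(\eta)$. Guards do not see the sign, so we multiply $v$ by $(-1)^n$ after $n$ rounds and omit it.
\item Index $R$ does not occur, because $T_R=2T_{R-1}$. Likewise, once the watchdog fails at some position, it fails at all later positions up to $R$.
\item After $R+1$ consecutive $1$s, we have $u=O(\eta)$. The next symbol is $\kb$, and afterwards $\|u\|\leq C_5\eta$ for a constant $C_5$.
\end{itemize}
A \emph{restart} is a time at which the last symbols are $1^{R+1}\kb$, the state is settled, and $\|u\|\leq C_5\eta$.

The \emph{free run} from a given time uses the same noise as the true run, but leaves the watchdog's coordinates out of the triggering test. Its symbols do not depend on the watchdog's noise. Start a free run at a settled state just after a symbol $\kb$. As long as the steps are quiet, it agrees with the true run until the watchdog fails, and that failure causes a restart. Hence, the two runs agree at least until the beginning of the round that ends in the next restart.

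\paragraph{The processor}
In a free run, say that the processor is \emph{in order} if $\frac12\leq\|c\|\leq3$, $\|p\|\leq2\gamma$, and the other registers are within $\epsilon^{-1/10}$ of the representation of a machine configuration. In that case, a true condition on the state or a top digit gives a row of size at most
\[
4\cdot3\cdot\frac{\ell+1}{\beta-1}+o(1)<\frac12,
\]
while a false one gives at least $4\cdot\frac12\cdot(1-\frac1{31})-o(1)>\frac32$. The $\theta$-rows are below $\frac12$, and all \ins{start} guards fail because $\|4c\|\geq2$. Therefore a quiet round executes the intended instruction. The only row without a margin is the row $p$ of \ins{grow}.

\begin{lemma}\label{lem:probe}
There is a polynomial-time computable $\varsigma>0$, independent of $\epsilon$, with the following property. Let $\Psi(t)=\mathrm{erf}(t/\varsigma)^2$, and let $J=J(\epsilon)$ be the least integer with $\Psi(\epsilon\gamma^{-J})\leq\frac34$. For each call of the probe in a free run, there is a variable $Y$ with
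\begin{equation}\label{eq:Y}
\pr(Y>n\mid\text{past})=\Psi(\epsilon\gamma^{-n}),\qquad n\geq0.
\end{equation}
Outside an event of conditional probability $O(\sigma\log^2\epsilon)$, we have $Y\leq2J$, and the call executes \ins{grow} exactly $Y$ times, provided that its steps are quiet and the processor stays in order.
\end{lemma}
\begin{proof}
Freeze the symbols in \eqref{eq:core} to those of the rounds $\ins{idle}_1,\ins{idle}_2,\ins{grow},\ins{grow},\dots$ The $p$-coordinates of the $R+1$ blocks form a closed linear system. After the first round, their initial values affect only block $0$. The second round multiplies that contribution by zero. Hence, the value $p_n$ after $n$ \ins{grow} rounds satisfies
\[
p_0=\sigma G_0,\qquad p_n=\gamma p_{n-1}+\sigma G_n,
\]
where the $G_n$ are fixed $\cplx$-linear functionals of the noise that follows the call. For $n\geq1$, they are time shifts of a single functional, which involves one round and the preceding step.

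Let $G=\sum_{n\geq0}\gamma^{-n}G_n$. This functional is nonzero: the noise added to $p$ in block $0$ at the last step of $\ins{idle}_2$ has coefficient $\pm1$. By circular symmetry, $\pr(\|G\|\leq t)=\Psi(t)$, where $\varsigma^2=\expec|G|^2$. Summing geometric series expresses $\varsigma^2$ as a combination of the entries of the covariance of $\xi$, with algebraic coefficients. So $\varsigma$ is polynomial-time computable. Note that $\gamma^J$ and $\epsilon$ are comparable.

Put $Y=\min\{n\geq0:\sigma\gamma^n\|G\|>1\}$, which satisfies \eqref{eq:Y}. The difference $\sigma\gamma^nG-p_n$ is $\sigma$ times a centred Gaussian of bounded variance. Outside probability $O(\epsilon^{-10})$, it is $O(\eta)$ for all $n\leq2J$. The actual call follows the frozen symbols until the test $\|p_n+O(\eta)\|\leq1$ first fails. So the conclusion holds unless $Y>2J$, or $\big|\sigma\gamma^n\|G\|-1\big|\leq C\eta$ for some $n\leq2J$. The first event has probability $\Psi(\epsilon\gamma^{-2J})=O(\epsilon^{-2})$. The second has probability $O(J\eta)$, since $t\Psi'(t)$ is bounded.
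\end{proof}

\begin{definition}
A threshold $\epsilon$ \emph{encodes} a binary string $\Pi$ if:
\begin{enumerate}
\item $|\Psi(\epsilon\gamma^{-n})-\frac34|>2^{-J/3}$ for $n=J-1$ and $n=J$;
\item every number within $2^{-J/3}$ of $\Psi(\epsilon\gamma^{-J})$ has the code of $\Pi$ immediately after binary position $\lfloor J/10\rfloor$.
\end{enumerate}
It \emph{selects} a nonempty string $w$ over $\{0,\dots,\ell\}$ if it encodes some $\Pi$ on which $U$ outputs $w$ within $J$ cells and $2^J$ steps.
\end{definition}

\begin{lemma}\label{lem:play}
With probability $1-o(1)$, the free run from a restart has the following properties. Every round begun in its first $\epsilon^{3/4}$ steps has index less than $R$. Between steps $\epsilon^{1/2}$ and $\epsilon^{3/4}$, its symbols are periodic. A period consists of one \ins{reload} round and of between $J-1$ and $4J$ rounds that spell a power of some string $w$ over $\{0,\dots,\ell\}$. If $\epsilon$ selects a string, then $w$ is that string.
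\end{lemma}
\begin{proof}
We may discard the event that one of the first $\epsilon$ steps is not quiet.

\emph{Start-up.} Initially all registers are $O(\eta)$. During $O(\log\epsilon)$ \ins{play} rounds, all registers but $r$ stay $o(1)$. Every \ins{play} guard then reads $\|4r\|+o(1)\leq1$, and its action is $r\leftarrow\beta r+o(1)$. In particular, $\|r\|\leq\beta/4+o(1)$.

Freeze all symbols in \eqref{eq:core} to $\kb$, which corresponds to $\ins{play}_0$. After $n$ steps, $r$ is Gaussian with variance at least $\sigma^2\beta^{2n}/C$, due to the noise of the first step. For $n=\lceil2\log_\beta\epsilon\rceil$, it has $\|r\|\leq\beta$ with probability $o(1)$. So, with probability $1-o(1)$, the guard of $\ins{play}_0$ fails within $n$ rounds, and at that moment $\|r\|\geq\frac14-o(1)$.

If another \ins{play} is executed in that round, then $\|r\|=\beta/4+o(1)$ in the next. In either case, we reach a round in which all \ins{play} guards fail and $\frac14-o(1)\leq\|r\|\leq\beta/4+o(1)$. The first $\ins{start}_k$ that passes has $2^{k-2}-o(1)\leq\|r\|\leq2^{k-1}+o(1)$. It produces the initial configuration with error $O(\eta)$, and with $1-o(1)\leq\|c\|\leq2+o(1)$.

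\emph{Accumulation of errors.} In each later round, $c$ changes by $O(\eta)$, so it stays in the required range for $\epsilon^{3/4}$ rounds. The register $a$ is rewritten with error $O(\eta)$, and the guard of \ins{grow} keeps $\|p\|\leq2\gamma$. For a stack register $b$ that holds $d_1,\dots,d_n$, consider the weighted error
\[
\beta^n\Big\|b-c\sum_{k\leq n}d_k\beta^{1-k}\Big\|,
\]
with the current value of $c$. Noise-free pushes and pops preserve it, and \ins{reload} copies it from $y$ to $r$. By the choice of $\gamma$, we have $\beta^{C_1J}\leq\epsilon^{1/10}$. While heights are at most $C_1J$, the largest weighted error thus grows by $O(\epsilon^{1/10}\eta)$ per round. After $\epsilon^{3/4}$ rounds, it is $O(\epsilon^{-3/20}\log\epsilon)$. By induction on the rounds, the processor stays in order and simulates the machine, as long as no call executes \ins{grow} more than $2J$ times.

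\emph{The computation.} Under the same condition, the program ends within $2^{C_1J}\leq\epsilon^{1/10}$ rounds. Applying Lemma \ref{lem:probe} call by call, we couple the outcomes with independent variables of law \eqref{eq:Y}. Outside probability $O(\epsilon^{1/10}\sigma\log^2\epsilon)$, they all agree and are at most $2J$.

For the independent variables, $Y_0\geq0.9J$ with probability $1-o(1)$. Given this, Chebyshev's inequality shows that all computed $f_n$ with $n\leq2J$ are within $2^{-J/3}$ of $\Psi(\epsilon\gamma^{-n})$, outside probability $2J\cdot2^{-0.9J+2J/3}=o(1)$. Let $t_*=\Psi^{-1}(\frac34)$. For $n\leq J-2$, we have $\Psi(\epsilon\gamma^{-n})\geq\Psi(\gamma t_*)>\frac34$. Hence $J-1\leq n_*\leq2J$. If $\epsilon$ encodes $\Pi$, then $n_*=J$ and the program reads $\Pi$.

\emph{The output.} State $0$ is reached before step $\epsilon^{1/2}$, with between $n_*$ and $2n_*$ digits above the marker $\ell+1$ in $y$. From then on, \ins{reload} copies $y$ to $r$. Each digit $j$ is popped by $\ins{play}_j$, whose round is $1^j\kb$, until the marker causes the next \ins{reload}.
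\end{proof}

\paragraph{The watchdog}
\begin{lemma}\label{lem:watchdog}
\begin{enumerate}
\item From a settled state, the probability of no restart in the next $t\leq\epsilon$ steps is at most $C\epsilon^2/t^3+o(1)$.
\item There is a $\kappa_2>0$ such that, from a restart, the probability of no restart in the next $\kappa_2\epsilon^{2/3}$ steps is at least $\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start a free run at a settled state just after a symbol $\kb$. Condition on the noise of the processor and the fuse, which fixes the symbols. Suppose that the first $n$ rounds have indices $j_1,\dots,j_n<R$. By \eqref{eq:core}, the watchdog's core at the ends of the rounds satisfies
\[
z^{(m)}=Z_\kb Z_1^{j_m}z^{(m-1)}+\sigma\Omega_m.
\]
The $\Omega_m$ are independent centred Gaussians, whose covariances belong to a fixed finite set of positive definite matrices. For $j<R$,
\[
Z_\kb Z_1^jz=(-FP_jz,0,\dots,0),\qquad\text{where }P_jz=z_0+F^{-1}\sum_{i=1}^{R-j}F_{i+j}z_i.
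\]
So block $0$ after $n$ rounds is
\begin{equation}\label{eq:watch}
v_n=(-F)^nP_{j_1}z^{(0)}+\sigma\sum_{m=1}^{n-1}(-F)^{n-m}P_{j_{m+1}}\Omega_m+\sigma(\Omega_n)_0.
\end{equation}

For item 1, a symbol $\kb$ occurs within $R+2$ quiet steps; start the free run there. Take $n=\lfloor t/(R+2)\rfloor-2$, which we may assume to be large. If all steps are quiet and there is no restart, then the two runs agree for $n+1$ rounds, all of index less than $R$, and the watchdog always passes. In particular, $\|v_n\|\leq2$. But each $P_j$ is surjective, and the first row of $F^k$ is $(1,k)$. So the first coordinate of \eqref{eq:watch} is a shifted circular Gaussian with variance at least $\sigma^2n^3/C$. It has norm at most $2$ with probability at most $C/(\sigma^2n^3)$.

For item 2, start the free run at the restart, and take $n=\lceil\kappa_2\epsilon^{2/3}\rceil$. By Lemma \ref{lem:play}, the indices are less than $R$ with probability $1-o(1)$. For quiet steps, the first and last terms of \eqref{eq:watch} are $O(n\eta)=o(1)$. By summation by parts, the middle term is bounded, at all rounds up to $n$, by
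\[
C\sigma n\max_{k<n}\Big\|\sum_{m\leq k}(-1)^mP_{j_{m+1}}\Omega_m\Big\|.
\]
By Kolmogorov's maximal inequality, this exceeds $2^{-R-1}$ with probability at most $C\sigma^2n^3\leq C\kappa_2^3+o(1)$. Otherwise the watchdog always passes, the two runs agree, and there is no restart. It remains to take $\kappa_2$ small.
\end{proof}

\paragraph{Frequencies}
Let $N=\lfloor\epsilon\rfloor$. Let $\freq(\alpha)$ be the fraction of times $0\leq i<N$ at which $s_{i+1}\dots s_{i+|\alpha|}=\alpha$.
\begin{lemma}\label{lem:freq}
Fix a word $\alpha$, and let $\|u_0\|\leq\epsilon$.
\begin{enumerate}
\item If $\alpha$ is an intermediate symbol or $1^{\ell+1}$, then $\expec[\freq(\alpha)]=o(1)$.
\item If $\epsilon$ selects $w$, then $\expec\big|\freq(\alpha)-\per(w)[\alpha]\big|=o(1)$, uniformly in $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{Q}$ be the event that the first $2N$ steps are quiet and the state at step $\log^3\epsilon$ is settled. By Lemma \ref{lem:settle}, $\pr(\mathcal{Q})=1-o(1)$.

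At most $O(\epsilon^{1/3})$ restarts in $[0,2N]$ can be followed by $\kappa_2\epsilon^{2/3}$ steps without a restart. By Lemma \ref{lem:watchdog} and the Markov property, they are at least half of all restarts in expectation. So the expected number of restarts in $[0,2N]$ is $O(\epsilon^{1/3})$. Call a restart \emph{successful} if its free run satisfies the conclusions of Lemma \ref{lem:play}. The expected number of unsuccessful restarts in $[0,2N]$ is $o(\epsilon^{1/3})$.

Fix $L\geq1$. Call a time $i<N$ \emph{good} if $i\geq L\epsilon^{2/3}+\log^3\epsilon$, no restart lies within distance $\epsilon^{1/2}$ of $i$, and the last restart before $i$ is successful and at most $L\epsilon^{2/3}$ steps back. On $\mathcal{Q}$, the expected number of other times is at most
\[
o(N)+O(\epsilon^{1/3})\,\epsilon^{1/2}+o(\epsilon^{1/3})\,L\epsilon^{2/3}+\big(CL^{-3}+o(1)\big)N=\big(CL^{-3}+o(1)\big)N.
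\]
The four terms count initial times, times near a restart, times shortly after an unsuccessful restart, and times with no recent restart. The last one uses item 1 of Lemma \ref{lem:watchdog}.

On $\mathcal{Q}$, the $\epsilon^{1/4}$ symbols after a good time agree with the periodic part of the free run from the last restart. The period has length of order $J$. Its single \ins{reload} round affects a bounded number of occurrences of $\alpha$. So the frequency of $\alpha$ in this window is $\per(w)[\alpha]+O(1/J)$, where $w$ is the string being played. In item 1, $\per(w)[\alpha]=0$ for every $w$. In item 2, $w$ is always the selected string.

The average of the window frequencies over all $i<N$ is $\freq(\alpha)+o(1)$. Letting $\epsilon\to\infty$, and then $L\to\infty$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:encode}
\begin{enumerate}
\item For every $\Pi$ and $\delta>0$, and all large $\epsilon_0$, some $\epsilon\in[\epsilon_0,(1+\delta)\epsilon_0]$ encodes $\Pi$.
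\item Given a large enough $J$ and a string $\Pi$ with $|\Pi|\leq J/20$, an integer $\epsilon$ that has $J(\epsilon)=J$ and encodes $\Pi$ can be computed in time polynomial in $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $J(\epsilon)=J$ exactly on $(t_*\gamma^{J-1},t_*\gamma^J]$. Call a number a \emph{target} if its digits after position $\lfloor J/10\rfloor$ are the code of $\Pi$, followed by $1000\dots$ Targets are spaced $2^{-\lfloor J/10\rfloor}$ apart. If $|\Pi|\leq J/20$, every number closer than $2^{-J/5-2}$ to a target carries the same code. Thus, for large $J$, the second encoding condition holds whenever $\Psi(\epsilon\gamma^{-J})$ is within $2^{-J/2}$ of a target. The first holds for large $J$ whenever $\epsilon\gamma^{-J}$ lies in a fixed compact subset of $(t_*/\gamma,t_*)$.

For item 1, use a logarithmic scale. The given interval has a subinterval whose length, and whose distance from all points $t_*\gamma^n$, are bounded below in terms of $\delta$. Its image under $\epsilon\mapsto\Psi(\epsilon\gamma^{-J})$ has length bounded below, so it contains a target when $\epsilon_0$ is large.

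For item 2, take the first target above $\frac12$. Since $\gamma\geq64$, we have $\Psi(t_*/\gamma)<\frac14$, so this target lies well inside the range of the map. Between consecutive integers, $\Psi(\epsilon\gamma^{-J})$ changes by $O(\gamma^{-J})$. As $\Psi$ is increasing and can be evaluated in polynomial time on bounded intervals, bisection finds a suitable integer.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:universal}}]
The loop of Section \ref{sec:construction} has the stated form and satisfies Assumption \ref{assum}. If $u_0$ has law $\mu_\epsilon$, then $\expec[\freq(\alpha)]=\nu_\epsilon[\alpha]$. By \eqref{eq:tight}, $\|u_0\|\leq\epsilon$ with probability $1-o(1)$. Hence, item 1 of Lemma \ref{lem:freq} puts every low-noise law in $\Ml$. By compactness, $\mathrm{d}(\nu_\epsilon,\Ml)\to0$.

Conversely, fix $\delta'>0$. By Section \ref{sec:laws}, finitely many laws $\per(w)$ form a $\delta'$-net of $\Ml$. Each such $w$ is the output of $U$ on some $\Pi$. By Lemma \ref{lem:encode}, for all large $\epsilon_0$, some $\epsilon\in[\epsilon_0,(1+\delta)\epsilon_0]$ encodes $\Pi$. Since $J(\epsilon)\to\infty$, it selects $w$. Item 2 of Lemma \ref{lem:freq} gives $\mathrm{d}(\nu_\epsilon,\per(w))\leq\delta'$ for large $\epsilon_0$. Since $\delta'$ is arbitrary, the theorem follows.
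\end{proof}

\subsection{Proof of Theorem \ref{thm:pspace}}\label{app:pspace}
\paragraph{Hardness}
Fix a language in PSPACE. From an instance, we compute in polynomial time a program $\Pi$ on which $U$ outputs the one-digit string $0$ if the instance is positive, and $\ell$ otherwise. It uses polynomial space and at most exponential time. Choose $J$, polynomial in the length of the instance, such that $|\Pi|\leq J/20$ and the computation fits in $J$ cells and $2^J$ steps. Lemma \ref{lem:encode} gives, in polynomial time, an integer $\epsilon$ that selects the output.

Apply Lemma \ref{lem:freq} to the one-symbol words, with $u_0=0$ and with $u_0\sim\mu_\epsilon$. For $N=\epsilon$, both $\tb_N(\epsilon)$ and $\tb(\epsilon)$ are $\kb+o(1)$ for positive instances, and $1+\frac{\kb-1}{\ell+1}+o(1)$ for negative ones. The errors are uniform in $\Pi$. Taking $J$ above a fixed constant gives the required inequalities.

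\paragraph{Membership for finite horizons}
We approximate $\tb_N(\epsilon)$ to a fixed accuracy in space polynomial in $\log\epsilon+\log N$. In the original coordinates, the law of $(x^+,s)$ is Lipschitz in $x$ in total variation, with a constant independent of $\epsilon$. Indeed, for two states $x$ and $\tilde x$, the vectors of plant states at the $\kb$ checks are Gaussian, with the same non-degenerate covariance and with means linear in the state. They can be coupled to agree outside probability $C\|x-\tilde x\|$. The triggering decisions then differ only if some coordinate falls in one of finitely many intervals of length at most $\|x-\tilde x\|$.

So, for any fixed $\delta'>0$, rounding the state to a grid of mesh $\delta'/(CN)$ after each step changes the law of $(s_1,\dots,s_N)$ by at most $\delta'$. By \eqref{eq:drift} and Markov's inequality, truncating to a box of radius $CN\epsilon/\delta'$ costs at most another $\delta'$. The result is a Markov chain whose number of states is polynomial in $N\epsilon$.

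Its transition probabilities are Gaussian integrals, in fixed dimension, over finite unions of boxes. Riemann sums give polynomially many digits of them in polynomial space. Entries of the powers of its transition matrix, up to the $N$-th, are computed by recursive squaring, as in \cite{savitch}. The recursion has depth $O(\log N)$, and each level loses $O(\log(N\epsilon))$ bits of precision. Hence, polynomial space suffices.

\paragraph{Membership for the long run}
It is enough to find an $N\leq\exp(C\log^2\epsilon)$ with $\tb_N(\epsilon)-\tb(\epsilon)=o(1)$, since finitely many small $\epsilon$ can be tabulated.

By Lemmas \ref{lem:settle} and \ref{lem:watchdog}, from any state with $\|u\|\leq\epsilon$, a restart occurs within $\epsilon$ steps with probability at least $\frac12$. At a restart, $\|x\|=O(\log\epsilon)$. With probability bounded below, $\|\xi_k\|\leq1$ for all $k<\kb$. In that case $s=\kb$ and $x^+=\xi_\kb+O(\log\epsilon)$, where the second term does not depend on $\xi_\kb$. So the law of $x^+$ dominates $\exp(-C\log^2\epsilon)$ times the uniform law on the unit ball. Splitting the kernel accordingly \cite[Chapter 5]{meyn} defines a random time $i_*$ at which the chain starts afresh from that uniform law.

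Let $N_1=\lceil\exp(C_6\log^2\epsilon)\rceil$, with $C_6$ large. Start from $u_0=0$ or from $u_0\sim\mu_\epsilon$. With probability $1-o(1)$, the first $N_1$ noises have norm at most $\epsilon$, and by \eqref{eq:drift} and \eqref{eq:tight} the state stays in $\{\|u\|\leq\epsilon\}$. Each stretch of $\epsilon+1$ steps that begins in this set produces a fresh start with conditional probability at least $\exp(-C\log^2\epsilon)$. Hence $i_*\leq N_1$ with probability $1-o(1)$, for both initial laws.

The symbols after $i_*$ have the same law in both cases. For $N=\epsilon N_1$, their average over $N$ steps differs from the average of $s_1,\dots,s_N$ by at most $\kb\min(i_*/N,1)$, whose expectation is $o(1)$. Under $\mu_\epsilon$, the expected average of $s_1,\dots,s_N$ is $\tb(\epsilon)$. Therefore $\tb_N(\epsilon)-\tb(\epsilon)=o(1)$. \qed

\end{document}
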